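\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Long-run volatility from daily local averages:\\ identification and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable linear stochastic partial differential equation on the circle with stationary stochastic volatility, of which finitely many local averages are recorded at a fixed time step $\delta$. Kloster and Benth showed that an adjusted realized covariation converges to a semigroup-smoothed variance if the semigroup satisfies a closure condition. We prove that this condition is necessary for the smoothed variance to be identified, and that it fails for symmetric diffusion generators as soon as two averages are observed. The \emph{unsmoothed} mean variance of the averages can nevertheless be recovered, without closure and without knowing the semigroup. If the semigroup is holomorphic on the right half-plane and grows at an exponential rate below $\pi/\delta$ in the imaginary direction, an explicit combination of multi-day realized covariations converges to it almost surely, under ergodicity, $2+\epsilon$ moments and a mild regularity condition. The constant $\pi/\delta$ is sharp. Under fourth moment and weak dependence bounds on the volatility, the minimax rate from $N$ days is $(\log\log N)^{-\beta}$ for such semigroups with regularity $\beta\in(0,1)$. It is $(\log N)^{-(1+4\gamma)/6}$ for symmetric diffusion generators, noise of regularity $\gamma\ge0$, and two or more averaging periods of equal length.
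\end{abstract}

\section{Introduction}
Realized covariation measures volatility well when prices are sampled so often that the drift has no time to act. Day-ahead electricity prices are far from this situation. They are published once a day, they revert to the mean within days, and each quote is an average over a delivery period. A squared daily price change therefore mixes new shocks with the decay of old ones, and part of the state that drives the decay is never seen.

Our aim is to determine what can be learned about the variance of the shocks from a long record of such prices. We work in the framework of Kloster and Benth (2026a). A latent price curve $X_t$ in $H=L^2(\mathbb{S}^1)$ follows a linear stochastic partial differential equation (SPDE) with semigroup $\cS$ and instantaneous variance operator $\Sigma_t$. Given delivery periods with endpoints $0=h_0<\dots<h_d=2\pi$, the data are
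\begin{equation}\label{eq:obs}
Y_n=AX_{n\delta},\quad n=1,\dots,N,\qquad (Ax)_i=\langle x,g_i\rangle,\qquad g_i=\frac{\mathbf 1_{[h_{i-1},h_i)}}{h_i-h_{i-1}} .
\end{equation}
Both $d$ and $\delta$ are fixed. With $\bS=\E[\Sigma_t]$, there are two natural targets,
\begin{equation}\label{eq:targets}
V=A\bS A^*\qquad\text{and}\qquad V_\delta=\frac1\delta A\int_0^\delta\cS(u)\bS\cS(u)^*du\,A^* .
\end{equation}
We call $V$ the \emph{mean variance}. It is the expected integrated variance of the local averages per unit of time. Its smoothed counterpart $V_\delta$ is the \emph{effective variance}.

The central theoretical result of Kloster and Benth (2026a, Proposition 2.4 and Corollary 2.1) concerns the residuals from regressing $Y_n$ on $Y_{n-1}$. For stationary ergodic data without drift, their annualized realized covariation converges to $V_\delta$, provided that the closure condition
\begin{equation}\label{eq:closure}
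A\cS(\delta)=S_{\delta,A}A\quad\text{for some }S_{\delta,A}\in\R^{d\times d}
\end{equation}
holds. The smoothing in the limit is regarded as unavoidable in general, both there and in the sequel Kloster and Benth (2026b).

We remove both the closure condition and the smoothing, for a class of semigroups that contains all stable self-adjoint ones. The class consists of the stable semigroups that are holomorphic on the right half-plane and oscillate more slowly than the Nyquist frequency $\pi/\delta$. Our main result, Proposition~\ref{prop:main}, gives a single explicit estimator that converges almost surely to $V$ throughout this class, provided that the variance is ergodic, the volatility has $2+\epsilon$ moments, and $t\mapsto A\cS(t)$ has bounded variation. The estimator uses no information about $\cS$.

We then establish the limits of this result. The effective variance is identified for all volatilities if and only if \eqref{eq:closure} holds, so closure can only be dropped by changing the target. At the Nyquist frequency, $V$ can fail to be identified. Finally, under moment and weak dependence bounds, we find matching upper and lower bounds on the risk over two regularity classes. The rate is a power of $\log\log N$ for general semigroups, where a version of our estimator is optimal. For symmetric diffusion generators with trace class noise and $d\ge2$ equal periods it is $(\log N)^{-1/6}$, and the lower bound holds already for the heat equation with known coefficients. All results concern long-run means and assume that the drift is constant or has been removed.

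Existing work on the variance operator of an SPDE mostly lets the time step shrink (Benth et al., 2022, 2024; Petersson and Schroers, 2025). At a fixed step, the classical obstacle is aliasing (Phillips, 1973; Hansen and Sargent, 1983). Reversibility removes it for fully observed Markov processes (Hansen and Scheinkman, 1995; Gobet et al., 2004), but the sequence \eqref{eq:obs} is in general not Markov. The idea of cancelling bias by combining increments over several horizons appears in Stanton (1997) and Zhang (2006). Fan and Zhang (2003) showed that Stanton's scheme inflates the variance almost exponentially in its order. Slow rates are familiar from the noisy Hausdorff moment problem (Pham Ngoc, 2007). Related deterministic problems for exponential sums are treated by Choulli (2015), Brown and Grabovsky (2024), and Katz et al.\ (2025). We are not aware of an earlier consistent estimator of $V$, or of minimax rates, for the scheme \eqref{eq:obs} with an unknown infinite dimensional semigroup.

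Section~\ref{sec:model} introduces the model and the estimator. Section~\ref{sec:ident} deals with identification and Section~\ref{sec:rates} with rates. Section~\ref{sec:conclusion} concludes, and the proofs are in Appendix~\ref{app:proofs}.

\section{Model formulation}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean norm, the norm of $H$, and the Hilbert--Schmidt norm of a matrix or an operator. The operator norm is $\|\cdot\|_\op$, and $x\otimes y=\langle\cdot,y\rangle x$. Let $W$ be a cylindrical Wiener process on $H$ with respect to a filtration $(\mathcal F_t)_{t\in\R}$. Let $\sigma$ be a predictable process of Hilbert--Schmidt operators, put $\Sigma_t=\sigma_t\sigma_t^*$, and let $\cA$ generate a $C_0$-semigroup $\cS$. The latent curve is the mild solution on the whole line (Da Prato and Zabczyk, 2014),
\begin{equation}\label{eq:model}
dX_t=\cA X_t\,dt+\sigma_t\,dW_t,\qquad X_t=\int_{-\infty}^t\cS(t-s)\sigma_s\,dW_s .
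\end{equation}
The volatility may depend on $W$, so leverage effects are allowed. A constant drift would only shift $X$ by a constant, which has no effect on our estimators. The following assumption is in force throughout.

\begin{assumption}\label{ass:standing}
The semigroup is exponentially stable, the process $(\Sigma_t)_{t\in\R}$ is strictly stationary, and $\E\|\sigma_0\|^2<\infty$.
\end{assumption}

By the It\^o isometry, the covariance of $X_t$ and the autocovariance of the local averages at lag $t\ge0$ are
\begin{equation}\label{eq:QG}
Q=\int_0^\infty\cS(u)\bS\cS(u)^*du,\qquad G(t)=\E[AX_t(AX_0)^\top]=A\cS(t)QA^* .
\end{equation}
The next assumption replaces the closure condition. Unlike \eqref{eq:closure}, it does not involve the delivery periods.

\begin{assumption}\label{ass:nyquist}
The semigroup extends holomorphically to $\re z>0$ on the complexification of $H$, and for some $M\ge1$, $\kappa>0$ and $0\le b<\pi/\delta$,
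\begin{equation}\label{eq:nyquist}
\|\cS(z)\|_\op\le Me^{-\kappa\re z+b|\im z|}.
\end{equation}
\end{assumption}

\begin{remark}
Every self-adjoint $\cA\le-\kappa I$ satisfies \eqref{eq:nyquist} with $M=1$ and $b=0$. If a bounded skew-adjoint operator of norm $b$ is added to it, then $\re\langle z\cA x,x\rangle\le(-\kappa\re z+b|\im z|)\|x\|^2$, so \eqref{eq:nyquist} holds with this $b$. Similarity transformations only change $M$. The assumption thus admits asymmetric propagation between hours, but it does not cover a constant transport term $\partial_h$.
\end{remark}

Our leading examples are the \emph{symmetric diffusion generators}
\begin{equation}\label{eq:diffusion}
\cA=\partial_h(a_1\partial_h)-a_0,\qquad a_0,a_1:\mathbb S^1\to[1/R,R]\ \text{measurable},
\end{equation}
where $R\ge1$. They are self-adjoint and defined through the form $\int(a_1x'y'+a_0xy)\,dh$ on the Sobolev space $H^1(\mathbb S^1)$.

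\subsection{Volatility estimation}
The annualized realized covariation at a horizon of $k$ days is
\[
\widehat f_{k,n}=\frac1{k\delta n}\sum_{j=1}^n(Y_{j+k}-Y_j)(Y_{j+k}-Y_j)^\top .
\]
Its expectation is $f(k\delta)$, where
\begin{equation}\label{eq:signature}
f(t)=\frac{2G(0)-G(t)-G(t)^\top}{t}
\end{equation}
is the volatility signature. Under Assumption~\ref{ass:nyquist} we have $f(0+)=V$, so the task is to extrapolate the signature from $\delta,2\delta,\dots$ to zero. For an integer $m\ge3$ and $\alpha\in(0,1]$, put $\Lambda=\frac\alpha2\log m$ and define
\begin{equation}\label{eq:estimator}
\widehat V_{m,N}=\sum_{k=1}^mw_k\widehat f_{k,N-m},\qquad
w_k=\frac{(-1)^{k-1}}{\Gamma(1+\alpha k)}\,\frac{e^{\Lambda k}-1}{\Lambda k},
\end{equation}
where $\Gamma$ is Euler's gamma function. The regularity of the local averages relative to the semigroup is measured by
\[
\rho(u)=\|A\cA\cS(u)\|,\qquad u>0 .
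\]

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:standing} and \ref{ass:nyquist} hold. Take either $\alpha=(\log m)^{-1/2}$, or a fixed $\alpha\in(0,1]$ with $b\delta+\alpha\pi/2<\pi$.
\begin{enumerate}
\item[(i)] It holds that $\sum_{k=1}^mw_kf(k\delta)\to V$ as $m\to\infty$. In particular, if $(Y_n-Y_{n-1})_n$ is strictly stationary and ergodic, then $\lim_{m\to\infty}\lim_{N\to\infty}\widehat V_{m,N}=V$ almost surely.
\item[(ii)] Suppose that $(\Sigma_{n\delta})_n$ is ergodic, that $\E\|\sigma_0\|^{2+\epsilon}<\infty$ for some $\epsilon>0$, and that $\int_0^1\rho(u)\,du<\infty$. Then, with $m=\lceil\log N\rceil$,
\[
\widehat V_{m,N}\xrightarrow[N\to\infty]{a.s.}A\,\E[\Sigma_0]\,A^* .
\]
\end{enumerate}
\end{proposition}

Part (i) uses the moment and ergodicity hypotheses of Kloster and Benth (2026a). With $\alpha=(\log m)^{-1/2}$, the estimator in part (ii) depends on nothing but the data and $\delta$. It can be projected onto the positive semidefinite matrices without increasing its error.

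\begin{corollary}\label{cor:diffusion}
For a generator of the form \eqref{eq:diffusion}, Assumption~\ref{ass:nyquist} holds with $b=0$ and $\rho(u)=O(u^{-3/4})$ as $u\downarrow0$. Hence the conditions on the semigroup in Proposition~\ref{prop:main} are met for every $\delta$ and every partition of the day. The closure condition \eqref{eq:closure}, on the other hand, fails whenever $d\ge2$.
\end{corollary}

\begin{remark}
Part (ii) needs no mixing rate, although the weights are unbounded and the ergodic averages may converge arbitrarily slowly. The reason is that the slow part of the sampling error is itself a holomorphic function of the horizon, and the weights do not amplify such functions. They amplify only a remainder consisting of martingale and boundary terms, which decays polynomially.
\end{remark}

\subsubsection{Relation to classical realized covariation and extrapolation}
For a scalar Ornstein--Uhlenbeck process with mean-reversion speed $\lambda$, we have $f(t)=V(1-e^{-\lambda t})/(\lambda t)$. The usual realized covariation estimates $f(\delta)$, and the adjusted one estimates $V_\delta=f(2\delta)$. In this case either bias can be undone by estimating $\lambda$. In the SPDE, a local average loads on infinitely many speeds, and \eqref{eq:estimator} undoes the bias without estimating any of them.

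The weights are those of Mittag-Leffler summation (Hardy, 1949), averaged over the summation parameter. The threshold $\pi/\delta$ is the one in Carlson's uniqueness theorem (Boas, 1954, Chapter 9), and Lemma~\ref{lem:weights} below can be read as a quantitative boundary version of that theorem.

\section{What the local averages identify}\label{sec:ident}
In this section the semigroup is fixed and known. We call a function of $\bS$ \emph{identified} if it takes the same value at any two positive trace class operators that generate the same autocovariances $G(k\delta)$, $k\ge0$. With constant volatility the data are Gaussian. A failure of identification therefore gives two models with the same law of $(Y_n)$ and different targets, and no estimator is consistent for both.

\begin{proposition}\label{prop:closure}
Let $\cS$ be an exponentially stable $C_0$-semigroup. Then $V_\delta$ is identified if and only if \eqref{eq:closure} holds. If \eqref{eq:closure} fails, there are two constant volatilities with different $V_\delta$ under which even the continuous record $(AX_t)_{t\in\R}$ has the same law.
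\end{proposition}

Sufficiency is due to Kloster and Benth (2026a). Necessity rests on the non-uniqueness of the state covariance of a partially observed system, a phenomenon known from stochastic realization theory (Lindquist and Picci, 2015). By Corollary~\ref{cor:diffusion}, for symmetric diffusion generators and $d\ge2$, the mean variance is identified and the effective variance is not.

\begin{proposition}\label{prop:aliasing}
Let $\cS$ be an exponentially stable analytic semigroup, of any angle. Then $V$ is identified if and only if, for every $x\in H$,
\begin{equation}\label{eq:observable}
A\cS(k\delta)x=0\ \text{ for all }k=0,1,\dots\quad\Longrightarrow\quad A\cS(t)x=0\ \text{ for all }t\ge0 .
\end{equation}
For every partition there is a semigroup that satisfies \eqref{eq:nyquist} with $b=\pi/\delta$ and for which $V$ is not identified.
\end{proposition}

Condition \eqref{eq:observable} says that sampling causes no loss of observability. In finite dimensions, conditions of this type go back to Kalman et al.\ (1963). The last statement shows that the range of $b$ in Proposition~\ref{prop:main} cannot be enlarged.

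\section{Optimal rates of convergence}\label{sec:rates}
To obtain uniform rates, we restrict the volatility by
\begin{equation}\label{eq:volclass}
\E\|\sigma_0\|^4\le R,\qquad \E\Big\|\frac1n\sum_{j=1}^n\Sigma_{j\delta}-\bS\Big\|\le\frac R{\sqrt n}\quad\text{for all }n\ge1 .
\end{equation}
The second bound holds for some $R$ if $(\Sigma_{j\delta})$ has absolutely summable autocovariances. For a class $\mathcal P$ of models, the minimax risk is
\[
\mathcal R_N(\mathcal P)=\inf_{\widehat V}\sup_{\mathcal P}\E\|\widehat V-V\|,
\]
where the infimum runs over all measurable functions of $Y_1,\dots,Y_N$. The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity for large $N$.

\subsection{General semigroups}
Fix $M,\kappa,b$ as in Assumption~\ref{ass:nyquist}, and fix $\beta\in(0,1)$. Let $\mathcal P_\beta$ consist of the models that satisfy \eqref{eq:nyquist}, \eqref{eq:volclass}, and $\rho(u)\le Ru^{\beta-1}$ for all $u>0$.

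\begin{proposition}\label{prop:general}
For every partition and every sufficiently large $R$,
\[
\mathcal R_N(\mathcal P_\beta)\asymp(\log\log N)^{-\beta}.
\]
The rate is attained by \eqref{eq:estimator} with $m=\lceil\log N\rceil$ and any fixed $\alpha\in(0,1]$ such that $b\delta+\alpha\pi/2<\pi$, a choice that does not depend on $\beta$. The lower bound holds already for self-adjoint generators and constant volatility.
\end{proposition}

\subsection{Diffusion generators}
The eigenvalues of a diffusion generator grow quadratically, which leaves fewer speeds of mean-reversion to separate. For $\gamma\ge0$ and $R\ge1$, let $\mathcal P^{\mathrm{dif}}_\gamma$ consist of the models that satisfy \eqref{eq:diffusion}, \eqref{eq:volclass}, and $\E\|(-\cA)^\gamma\sigma_0\|^2\le R$. The case $\gamma=0$ asks for no smoothness beyond trace class noise.

Here we use a minimum distance estimator. Let $m=\lceil\log N\rceil$. Among the pairs $(\cA,\bS)$ that occur in the class, choose one whose signature minimizes $\max_{k\le m}\|\widehat f_{k,N-m}-f(k\delta)\|$ up to $1/N$, and let $\widetilde V_N$ be its mean variance. The choice can be made measurably, since it suffices to search a countable family whose vectors $(f(k\delta))_{k\le m}$ are dense among those of the class.

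\begin{proposition}\label{prop:heat}
Suppose that there are $d\ge2$ delivery periods of equal length. Then
\[
\mathcal R_N(\mathcal P^{\mathrm{dif}}_\gamma)\asymp(\log N)^{-(1+4\gamma)/6}.
\]
The upper bound is attained by $\widetilde V_N$ and holds for every partition. The lower bound holds already for the known generator $\cA=\partial_h^2-I$ and constant volatility.
\end{proposition}

\begin{remark}
Since the lower bound uses a single generator, the slow rate is not caused by ignorance of the semigroup. It is caused by spatial frequencies that contribute to $V$ but have almost died out one day later.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For stable semigroups that satisfy the Nyquist condition \eqref{eq:nyquist}, daily local averages determine the unsmoothed mean variance, and an explicit extrapolation of the volatility signature recovers it. The effective variance is determined for all volatilities only under closure, which excludes symmetric diffusion generators when $d\ge2$. The optimal worst-case rates are logarithmic or slower, so precise estimates from a few years of data require more structure than our classes impose. We have not treated time-varying drift, rates in the presence of transport, or the recovery of the variance of an individual week.

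\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Benth, F.~E., Schroers, D., \& Veraart, A.~E.~D. (2022). A weak law of large numbers for realised covariation in a Hilbert space setting. \emph{Stochastic Processes and their Applications}, 145, 241--268.
\item Benth, F.~E., Schroers, D., \& Veraart, A.~E.~D. (2024). A feasible central limit theorem for realised covariation of SPDEs in the context of functional data. \emph{Annals of Applied Probability}, 34, 2208--2242.
\item Boas, R.~P. (1954). \emph{Entire functions}. Academic Press.
\item Brown, H.~J., \& Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Choulli, M. (2015). Various stability estimates for the problem of determining an initial heat distribution from a single measurement. arXiv:1512.07421.
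\item Da Prato, G., \& Zabczyk, J. (2014). \emph{Stochastic equations in infinite dimensions} (2nd ed.). Cambridge University Press.
\item Fan, J., \& Zhang, C. (2003). A reexamination of diffusion estimators with applications to financial model validation. \emph{Journal of the American Statistical Association}, 98, 118--134.
\item Gobet, E., Hoffmann, M., \& Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Annals of Statistics}, 32, 2223--2253.
\item Hansen, L.~P., \& Sargent, T.~J. (1983). The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica}, 51, 377--387.
\item Hansen, L.~P., \& Scheinkman, J.~A. (1995). Back to the future: Generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 63, 767--804.
\item Hardy, G.~H. (1949). \emph{Divergent series}. Clarendon Press.
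\item Kalman, R.~E., Ho, Y.~C., \& Narendra, K.~S. (1963). Controllability of linear dynamical systems. \emph{Contributions to Differential Equations}, 1, 189--213.
\item Katz, R., Batenkov, D., \& Giordano, G. (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.
\item Kloster, T.~K., \& Benth, F.~E. (2026a). The fine structure of electricity price volatility. arXiv:2605.13320.
\item Kloster, T.~K., \& Benth, F.~E. (2026b). Forecasting of volatility and risk premia in electricity markets. arXiv:2606.05991.
\item Krengel, U. (1985). \emph{Ergodic theorems}. De Gruyter.
\item Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., \& Clark, C.~W. (Eds.). (2010). \emph{NIST handbook of mathematical functions}. Cambridge University Press.
\item Petersson, A., \& Schroers, D. (2025). Nonparametric inference for noise covariance kernels in parabolic SPDEs using space-time infill-asymptotics. arXiv:2508.20947.
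\item Pham Ngoc, T.~M. (2007). Statistical minimax approach of the Hausdorff moment problem. arXiv:0705.1235.
\item Phillips, P.~C.~B. (1973). The problem of identification in finite parameter continuous time models. \emph{Journal of Econometrics}, 1, 351--362.
\item Stanton, R. (1997). A nonparametric model of term structure dynamics and the market price of interest rate risk. \emph{Journal of Finance}, 52, 1973--2002.
\item Stieltjes, T.~J. (1894). Recherches sur les fractions continues. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 8, J1--J122.
\item Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: A multi-scale approach. \emph{Bernoulli}, 12, 1019--1043.
\end{list}

\appendix
\section{Proofs}\label{app:proofs}
Replacing $(\cA,\sigma_t,W_t)$ by $(\delta\cA,\delta^{1/2}\sigma_{\delta t},\delta^{-1/2}W_{\delta t})$ multiplies the targets, the estimators, $\kappa$ and $b$ by $\delta$. It changes the remaining class constants by factors that depend only on $\delta,\beta,\gamma$. We may therefore assume that $\delta=1$, so that $b<\pi$ in Assumption~\ref{ass:nyquist}.

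Put $L=-\cA$ and $K(z)=A\cS(z)$, so that $\rho(u)=\|K'(u)\|$. For complex $z$, $K(z)^\top$ is the transpose with respect to the bilinear extensions of the inner products. It is holomorphic in $z$ and equals $K(z)^*$ for real $z$. The constants $c,C>0$ may change from line to line. They never depend on $N$, $m$ or the lag, and they are uniform over each class in Section~\ref{sec:rates}.

We begin with three lemmas, on the weights, the signature and the sampling error.

\begin{lemma}\label{lem:weights}
Fix $b\ge0$ and $\alpha_0\in(0,1]$ with $b+\alpha_0\pi/2<\pi$. For all sufficiently large $m$ and all $\alpha\in[(\log m)^{-1/2},\alpha_0]$, we have $\sum_{k\ge1}|w_k|\le e^{3\sqrt m}$, and the following holds. Let $\varphi$ be a holomorphic matrix-valued function on $\re z>0$, let $v$ be a matrix, and let $\omega$ be nondecreasing on $(0,1]$. If
\[
\|v\|\le B,\qquad\|\varphi(z)\|\le Be^{b|\im z|}\ \text{ for all }z,\qquad\|\varphi(z)-v\|\le\omega(|z|)\ \text{ for }|z|\le1,
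\]
then, with $C$ depending only on $b$ and $\alpha_0$,
\begin{equation}\label{eq:extrap}
\Big\|\sum_{k=1}^mw_k\varphi(k)-v\Big\|\le\frac{CB}\Lambda+C\int_0^\infty\omega\Big(1\wedge\frac{1+s}\Lambda\Big)\frac{ds}{1+s^2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Lambda\ge\frac12\sqrt{\log m}$, we may assume $\Lambda\ge2$. For $x,y>0$ we have $\Gamma(1+x)\ge\int_y^\infty s^xe^{-s}ds\ge y^xe^{-y}$. Taking $x=\alpha k$ and $y=e\sqrt m$ gives
\[
|w_k|\le\frac{(\sqrt m)^{\alpha k}}{\Gamma(1+\alpha k)}\le e^{e\sqrt m-\alpha k}.
\]
Thus $\sum_{k>j}|w_k|\le\alpha^{-1}e^{e\sqrt m-\alpha j}$. For large $m$, this is at most $e^{3\sqrt m}$ when $j=0$ and at most $1/\Lambda$ when $j=m$. It therefore suffices to prove \eqref{eq:extrap} with the sum extended to all $k\ge1$.

Consider the meromorphic function
\[
\Psi(z)=\frac{\pi}{\sin\pi z}\cdot\frac{e^{\Lambda z}-1}{\Lambda z}\cdot\frac1{\Gamma(1+\alpha z)} .
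\]
Its residue is $1$ at $z=0$ and $-w_k$ at $z=k\ge1$. We use the inequality $|\Gamma(x+iy)|\ge\Gamma(x)(\cosh\pi y)^{-1/2}$, valid for $x\ge1/2$ (Olver et al., 2010, formula 5.6.7). For $z=x+iy$ with $x\ge-1/2$, it yields
\begin{equation}\label{eq:gamma}
|\Gamma(1+\alpha z)|^{-1}\le e^{\alpha\pi|y|/2}/\Gamma(1+\alpha x).
\end{equation}
Moreover, $|\sin\pi z|^2=\sin^2\pi x+\sinh^2\pi y$. Hence $|\Psi(z)|e^{b|y|}$ decays exponentially as $|y|\to\infty$, uniformly in each strip $-1/2\le x\le j+1/2$ with $j\in\mathbb N$. Its integral over the line $x=j+1/2$ is at most $Ce^{\Lambda x}/\Gamma(1+\alpha x)$, which tends to zero as $j\to\infty$. The residue theorem now gives
\begin{align}
\sum_{k\ge1}w_k(\varphi(k)-v)&=\frac1{2\pi i}\int_{\re z=1/\Lambda}\Psi(z)(\varphi(z)-v)\,dz,\label{eq:contour1}\\
\sum_{k\ge1}w_k-1&=\frac1{2\pi i}\int_{\re z=-1/2}\Psi(z)\,dz,\label{eq:contour2}
\end{align}
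with both lines oriented upwards. On both lines $|e^{\Lambda z}-1|\le e+1$ and $|\sin\pi z|\ge c(1\wedge|z|)e^{\pi|y|}$, so by \eqref{eq:gamma},
\[
|\Psi(z)|\le\frac{Ce^{-(\pi-\alpha_0\pi/2)|y|}}{\Lambda|z|(1\wedge|z|)} .
\]
It follows that \eqref{eq:contour2} is at most $C/\Lambda$ in modulus, and that the part $|z|>1$ of \eqref{eq:contour1} has norm at most $CB/\Lambda$. On the part $|z|\le1$, substitute $z=(1+is)/\Lambda$. Then $|\Psi(z)||dz|\le C\,ds/(1+s^2)$ and $|z|\le1\wedge((1+|s|)/\Lambda)$, which gives the integral in \eqref{eq:extrap}.
\end{proof}

\begin{lemma}\label{lem:signature}
Let Assumption~\ref{ass:nyquist} hold, and for $0<t\le1$ put
\[
\omega_0(t)=\sup\{\|K(z)-K(0)\|:\re z>0,\ |z|\le t\}.
\]
Then $f$ extends holomorphically to $\re z>0$, with $\|f(z)\|\le Ce^{b|\im z|}$ everywhere and $\|f(z)-V\|\le C\omega_0(|z|)$ for $|z|\le1$. The function $\omega_0$ is bounded and $\omega_0(0+)=0$. If $\rho(u)\le Ru^{\beta-1}$ for all $u$, then $\omega_0(t)\le Ct^\beta$.
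\end{lemma}

\begin{proof}
Cauchy's estimate on the circle of radius $(1\wedge u)/2$ around $u$ gives
\begin{equation}\label{eq:rho}
\rho(u)\le Ce^{-\kappa u/2}/(1\wedge u)\le C/u .
\end{equation}
From $K(z+u)-K(u)=z\int_0^1K'(u)\cS(sz)\,ds$ we obtain
\begin{equation}\label{eq:Kdiff}
\|K(z+u)-K(u)\|\le M|z|\rho(u)e^{b|\im z|}.
\end{equation}
Boundedness of $\omega_0$ is clear from \eqref{eq:nyquist}. For $u>0$, write
\[
K(z)-K(0)=(K(0)-K(u))(\cS(z)-I)+K(z+u)-K(u).
\]
This shows that $\omega_0(t)\le C\|K(u)-K(0)\|+Ct\rho(u)$. Since $A^*$ has finite rank and $\cS^*$ is strongly continuous, $\|K(u)-K(0)\|\to0$ as $u\downarrow0$. Letting $t\downarrow0$ and then $u\downarrow0$ gives $\omega_0(0+)=0$. Taking $u=t$ and using $\|K(t)-K(0)\|\le\int_0^t\rho$ gives the last assertion.

Formulas \eqref{eq:QG} and \eqref{eq:signature} define the holomorphic extension of $f$ and give the growth bound for $|z|\ge1$. We also have
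\[
f(z)=\int_0^1K(sz)\bS K(sz)^\top ds+\frac1z\int_0^\infty(K(z+u)-K(u))\,\bS\,(K(z+u)-K(u))^\top du .
\]
For real $z$ this is the It\^o isometry applied to $AX_z-AX_0$, and it extends because both sides are holomorphic. Let $t=|z|\le1$. The first term is within $C\omega_0(t)$ of $V$. For the second, the identity $K(z+u)-K(u)=(K(z)-K(0))\cS(u)$, together with \eqref{eq:rho} and \eqref{eq:Kdiff}, gives
\[
\|K(z+u)-K(u)\|\le C\big(\omega_0(t)\wedge (t/u)\big).
\]
As $\int_0^\infty(\omega_0(t)\wedge(t/u))^2du=2t\omega_0(t)$, the second term is also bounded by $C\omega_0(t)$. This proves the bound on $f(z)-V$, and with it the growth bound for $|z|\le1$.
\end{proof}

To isolate the slow part of the sampling error, define
\begin{gather*}
\bS_n(u)=\frac1n\sum_{j=1}^n\Sigma_{j-u},\qquad G_n(z)=\int_0^\infty K(z+u)\bS_n(u)K(u)^\top du,\\
f_n(z)=\frac{2G_n(0)-G_n(z)-G_n(z)^\top}z,\qquad \eta_n=\int_0^\infty\rho(u)\|\bS_n(u)-\bS\|\,du .
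\end{gather*}
Under Assumption~\ref{ass:nyquist}, $f_n$ is almost surely holomorphic on $\re z>0$. The matrix $z(f_n(z)-f(z))$ is the sum of
\[
\int_0^\infty(K(u)-K(z+u))(\bS_n(u)-\bS)K(u)^\top du
\]
and its transpose. If $\rho$ is integrable, then \eqref{eq:Kdiff} and stationarity give
\begin{equation}\label{eq:slow}
\|f_n(z)-f(z)\|\le C\eta_ne^{b|\im z|},\qquad\E\eta_n=\E\|\bS_n(0)-\bS\|\int_0^\infty\rho(u)\,du .
\end{equation}

\begin{lemma}\label{lem:martingale}
Let Assumption~\ref{ass:nyquist} hold and let $\E\|\sigma_0\|^{2p}<\infty$ for some $p\in(1,2]$. Then, for all integers $k,J\ge1$,
\[
\E\Big[\max_{n\le J}n^p\|\widehat f_{k,n}-f_n(k)\|^p\Big]\le CJ .
\]
\end{lemma}

\begin{proof}
The martingale $Z^j_s=\int_{-\infty}^{s\wedge j}K(j-r)\sigma_r\,dW_r$ has terminal value $Y_j$. By Minkowski's inequality, the square root of its quadratic variation over $(j-i-1,j-i]$ has $L^{2p}$-norm at most $Ce^{-\kappa i}$ for $i\ge0$. By the Burkholder--Davis--Gundy (BDG) inequality, $\sup_s\|Z_s^j\|$ has $L^{2p}$-norm at most $C$. For $k\ge0$, the product rule gives
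\[
Y_{j+k}Y_j^\top=\int_0^\infty K(k+u)\Sigma_{j-u}K(u)^\top du+\sum_{i\ge0}(D_{j,i}+D'_{j,i}),
\]
where
\[
D_{j,i}=\int_{j+k-i-1}^{j+k-i}dZ_s^{j+k}(Z_s^j)^\top,\qquad D'_{j,i}=\int_{j-i-1}^{j-i}Z_s^{j+k}(dZ_s^j)^\top .
\]
By the BDG and Cauchy--Schwarz inequalities, both terms have $L^p$-norm at most $Ce^{-\kappa i}$. For fixed $i$ and $k$, each is a martingale difference sequence in $j$. Since $p\le2$, the discrete BDG inequality yields
\[
\E\max_{n\le J}\Big\|\sum_{j=1}^nD_{j,i}\Big\|^p\le C\sum_{j=1}^J\E\|D_{j,i}\|^p\le CJe^{-p\kappa i},
\]
and likewise for $D'$. Put $E_{k,n}=\sum_{j=1}^nY_{j+k}Y_j^\top-nG_n(k)$. Summing over $i$ shows that $\max_{n\le J}\|E_{k,n}\|$ has $L^p$-norm at most $CJ^{1/p}$. Finally,
\[
n\big(\widehat f_{k,n}-f_n(k)\big)=\frac{2E_{0,n}-E_{k,n}-E_{k,n}^\top}k+\frac1k\sum_{i=1}^k\big(Y_{n+i}Y_{n+i}^\top-Y_iY_i^\top\big),
\]
and $\E\max_{n\le J}\|Y_{n+i}\|^{2p}\le CJ$ for each $i$. Minkowski's inequality completes the proof.
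\end{proof}

\paragraph{Proof of Proposition~\ref{prop:main}}
\begin{proof}
For either choice of $\alpha$, Lemma~\ref{lem:weights} applies for large $m$, and $\Lambda\to\infty$.

(i) By Lemma~\ref{lem:signature}, we may take $\varphi=f$, $v=V$, $B=C$ and $\omega=C\omega_0$ in \eqref{eq:extrap}. The right-hand side tends to zero by dominated convergence. If the increments are stationary and ergodic, Birkhoff's theorem gives $\widehat f_{k,n}\to f(k)$ almost surely for each $k$, and the iterated limit follows.

(ii) With $n=N-m$, decompose
\begin{equation}\label{eq:three}
\widehat V_{m,N}-V=\Big(\sum_{k=1}^mw_kf(k)-V\Big)+\sum_{k=1}^mw_k\big(f_n(k)-f(k)\big)+\sum_{k=1}^mw_k\big(\widehat f_{k,n}-f_n(k)\big).
\end{equation}
The first term tends to zero by (i).

By hypothesis and \eqref{eq:rho}, $\rho$ is integrable on $(0,\infty)$. In view of \eqref{eq:slow}, Lemma~\ref{lem:weights} applies pathwise with $\varphi=f_n-f$, $v=0$, $B=C\eta_n$ and $\omega\equiv C\eta_n$. The second term thus has norm at most $C\eta_n$. The functions $u\mapsto\Sigma_{j-u}$, $j\ge1$, form a stationary integrable sequence in the separable Banach space of Hilbert--Schmidt-valued functions that are integrable against $\rho(u)\,du$. Averages of such a sequence converge almost surely and in $L^1$ (Krengel, 1985, Section 4.2), so $\eta_n$ converges almost surely. The same theorem, applied to the ergodic sequence $(\Sigma_j)$, gives $\E\|\bS_n(0)-\bS\|\to0$. By \eqref{eq:slow} and Fatou's lemma, the limit of $\eta_n$ is zero.

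For the third term, take $p=2\wedge(1+\epsilon/2)$. Lemma~\ref{lem:martingale} and Markov's inequality give
\[
\mathbb P\Big(\max_{k\le l}\max_{n\le2^l}n\|\widehat f_{k,n}-f_n(k)\|>l^32^{l/p}\Big)\le Cl^{1-3p},
\]
which is summable in $l$. If $2^{l-1}<N\le2^l$, then $m\le l$. By the Borel--Cantelli lemma, the third term is almost surely $O(e^{3\sqrt m}(\log N)^3N^{1/p-1})$. This tends to zero because $m=\lceil\log N\rceil$ and $p>1$.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:diffusion}}
\begin{proof}
The operator $L$ is self-adjoint and $c\|x\|_{H^1}\le\|L^{1/2}x\|\le C\|x\|_{H^1}$. In particular \eqref{eq:nyquist} holds with $b=0$. For $\tau\in(0,1]$, let $g_{i,\tau}$ be the moving average of $g_i$ over arcs of length $\tau$. Then $\|g_i-g_{i,\tau}\|\le C\tau^{1/2}$ and $\|L^{1/2}g_{i,\tau}\|\le C\tau^{-1/2}$. The spectral theorem gives
\[
\|L\cS(u)g_i\|\le C(u^{-1}\tau^{1/2}+u^{-1/2}\tau^{-1/2}),
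\]
and $\tau=u^{1/2}$ yields $\rho(u)\le Cu^{-3/4}$ for $u\le1$. For later use, let $\Pi_T$ be the spectral projection of $L$ for the interval $(T,\infty)$, where $T\ge1$. Then $\|\Pi_Tg_i\|\le C(\tau^{1/2}+T^{-1/2}\tau^{-1/2})$, and $\tau=T^{-1/2}$ yields
\begin{equation}\label{eq:tail}
\|A\Pi_T\|\le CT^{-1/4}.
\end{equation}

Suppose that \eqref{eq:closure} holds. Taking adjoints shows that each $\cS(1)g_i$ is a step function. It also belongs to $H^1(\mathbb S^1)$, so it is continuous and hence constant. Since $\cS(1)=e^{-L}$ is injective and the $g_i$ are linearly independent, this forces $d=1$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:closure}}
\begin{proof}
We first describe a perturbation that is used again in the next proof. For $x,y\in\cD(L)$, put
\[
\Delta=x\otimes y+y\otimes x,\qquad D=Lx\otimes y+x\otimes Ly+Ly\otimes x+y\otimes Lx .
\]
The operator $D$ is self-adjoint and of finite rank, so $D=\bS_+-\bS_-$ for positive trace class operators $\bS_\pm$. By adding a common operator we may take both to be injective. Since $\cS(u)D\cS(u)^*=-\frac d{du}\cS(u)\Delta\cS(u)^*$, we have $Q_+-Q_-=\Delta$. Therefore
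\begin{equation}\label{eq:perturb}
G_+(t)-G_-(t)=A\cS(t)x\,(Ay)^\top+A\cS(t)y\,(Ax)^\top .
\end{equation}

By \eqref{eq:QG}, $V_\delta=A(Q-\cS(1)Q\cS(1)^*)A^*$. Under \eqref{eq:closure} this equals $G(0)-S_{\delta,A}G(0)S_{\delta,A}^\top$ and is identified.

If \eqref{eq:closure} fails, then $A\cS(1)$ does not vanish on $\ker A$. We claim that $\cD(L)\cap\ker A$ is dense in $\ker A$. The subspace $A\cD(L)$ is dense in $\R^d$ and hence equal to it, so $A$ has a linear right inverse $E:\R^d\to\cD(L)$. If $x_n\in\cD(L)$ converges to an element of $\ker A$, then $x_n-EAx_n$ lies in $\cD(L)\cap\ker A$ and has the same limit. This proves the claim.

We can thus pick $x\in\cD(L)$ with $Ax=0$ and $A\cS(1)x\ne0$. Take $y=x$. By \eqref{eq:perturb}, $G_+(t)=G_-(t)$ for all $t\ge0$, so the constant volatilities $\bS_\pm^{1/2}$ give the same Gaussian law for $(AX_t)_{t\in\R}$. Their effective variances differ by $-2A\cS(1)x\,(A\cS(1)x)^\top\ne0$.
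\end{proof}

\paragraph{Proof of Proposition~\ref{prop:aliasing}}
\begin{proof}
An exponentially stable analytic semigroup satisfies $\rho(u)\le C/u$. The proof of Lemma~\ref{lem:signature}, restricted to real $z$, therefore gives $f(0+)=V$. Assume \eqref{eq:observable}, and let $Q$ and $Q'$ generate the same autocovariances at all integer lags. Applying \eqref{eq:observable} to $x=(Q-Q')g_i$ for each $i$ shows that they generate the same function $G$ on $[0,\infty)$. They then have the same $f$ and the same $V$.

Conversely, suppose that $V$ is identified. Let $\mathcal N$ be the set of $x$ with $A\cS(k)x=0$ for all integers $k\ge0$. It is invariant under $\cS(1)$. Take $x\in\mathcal N\cap\cD(L)$ and $y\in\cD(L)$ with $Ay\ne0$. Then \eqref{eq:perturb} vanishes at the integers, so
\[
0=V_+-V_-=ADA^*=ALx\,(Ay)^\top+Ay\,(ALx)^\top .
\]
Since $\|\xi\zeta^\top+\zeta\xi^\top\|\ge\sqrt2\|\xi\|\|\zeta\|$ for $\xi,\zeta\in\R^d$, we conclude that $ALx=0$.

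Now let $x\in\mathcal N$ be arbitrary and put $x_j=L^j\cS(1)x\in\cD(L)$. Then $x_0\in\mathcal N$. If $x_j\in\mathcal N$, the previous step applied to $\cS(k)x_j$ gives $A\cS(k)x_{j+1}=0$ for all $k$, so $x_{j+1}\in\mathcal N$. Hence the analytic function $t\mapsto A\cS(t)x$ vanishes at $t=1$ with all its derivatives. This proves \eqref{eq:observable}.

For the last claim, choose unit vectors $x\in\ker A$ and $y\perp\ker A$, and let $\cA=-\kappa I+\pi(y\otimes x-x\otimes y)$. The second summand is skew-adjoint with operator norm $\pi$, so \eqref{eq:nyquist} holds with $M=1$ and $b=\pi$. We have $A\cS(t)x=e^{-\kappa t}\sin(\pi t)Ay$, which violates \eqref{eq:observable}.
\end{proof}

Both lower bounds come from a state that is nearly invisible at the sampling times.

\begin{lemma}\label{lem:twopoint}
Let $L\ge\kappa I$ be self-adjoint and let $C_0\ge1$. Let $P$ be the orthogonal projection onto the span of finitely many orthonormal eigenvectors of $L$ with eigenvalues at most $C_0$, and assume $APA^*\ge I_d/C_0$. Let $e_0$ be one of these eigenvectors, with eigenvalue $\lambda_*$ and $\|Ae_0\|\ge1/C_0$. Suppose that $x\in\cD(L)$ satisfies
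\begin{equation}\label{eq:invisible}
Ax=0,\qquad\sum_{k\ge1}\|A\cS(k)x\|^2\le C_0N^{-2}.
\end{equation}
For $\varepsilon>0$, consider the two models with constant volatilities $\bS_\pm^{1/2}$, where
\[
\bS_\pm=\varepsilon^2\big(P+(e_0\pm v)\otimes(e_0\pm v)\big),\qquad v=(L+\lambda_*)x .
\]
If $N$ exceeds a threshold depending only on $C_0$ and $A$, every estimator satisfies
\[
\max_\pm\E_\pm\|\widehat V-V_\pm\|\ge\varepsilon^2\|ALx\|/(2C_0).
\]
\end{lemma}

\begin{proof}
We have $\bS_+-\bS_-=2\varepsilon^2(v\otimes e_0+e_0\otimes v)$ and $Av=ALx$. Hence $\|V_+-V_-\|\ge2\varepsilon^2\|ALx\|/C_0$. Since $\int_0^\infty e^{-\lambda_*u}\cS(u)v\,du=x$, we also have $Q_+-Q_-=2\varepsilon^2(x\otimes e_0+e_0\otimes x)$, and so
\[
G_+(k)-G_-(k)=2\varepsilon^2A\cS(k)x\,(Ae_0)^\top .
\]
Let $\Omega_\pm$ be the covariance matrices of the centred Gaussian vector $(Y_1,\dots,Y_N)$. By \eqref{eq:invisible}, $\|\Omega_+-\Omega_-\|^2\le C\varepsilon^4/N$.

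Both matrices dominate the covariance generated by $\bS=\varepsilon^2P$. In that model, the coordinates of $X_n$ along the chosen eigenvectors are independent stationary AR(1) sequences. Their innovation variances are $\varepsilon^2(1-e^{-2\lambda})/(2\lambda)\ge c\varepsilon^2$, as $\lambda\le C_0$. The spectral density of a stationary AR(1) sequence shows that its covariance matrix is at least a quarter of the innovation variance times the identity. Together with $APA^*\ge I_d/C_0$, this gives $\Omega_\pm\ge c\varepsilon^2I$.

The sum of the two Kullback--Leibler divergences between the laws is
\[
\tfrac12\operatorname{tr}\big[\Omega_+^{-1}(\Omega_+-\Omega_-)\Omega_-^{-1}(\Omega_+-\Omega_-)\big]\le C\varepsilon^{-4}\|\Omega_+-\Omega_-\|^2\le C/N .
\]
By Pinsker's inequality, the densities $p_\pm$ satisfy $\int p_+\wedge p_-\ge1/2$ for large $N$. By the triangle inequality, the sum of the two risks is at least $\|V_+-V_-\|\int p_+\wedge p_-$, and the claim follows.
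\end{proof}

\paragraph{Proof of Proposition~\ref{prop:general}}
\begin{proof}
\emph{Upper bound.} We use \eqref{eq:three}. By Lemmas~\ref{lem:weights} and \ref{lem:signature} with $\omega(t)=Ct^\beta$, and since $\beta<1$, the first term has norm at most $C\Lambda^{-\beta}$. The integral of $\rho$ is bounded uniformly over the class. By \eqref{eq:slow} and \eqref{eq:volclass}, the second term therefore has expected norm at most $C\E\eta_n\le CN^{-1/2}$. By Lemma~\ref{lem:martingale} with $p=2$, the third has expected norm at most $Ce^{3\sqrt m}N^{-1/2}$. As $\Lambda\sim\frac\alpha2\log\log N$, the upper bound follows.

\emph{Lower bound.} We adapt the example of Stieltjes (1894) of a signed measure with vanishing moments. Let $\nu(dy)=y^{-1}e^{-y}\sin y\,dy$ on $(0,\infty)$. Then $|\nu|(dy)\le e^{-y}dy$, and
\begin{equation}\label{eq:stieltjes}
\int_0^\infty d\nu=\frac\pi4,\qquad\int_0^\infty y^{4k}d\nu=\Gamma(4k)\im(1-i)^{-4k}=0\quad(k\ge1).
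\end{equation}
For large $N$, put $y_0=\log N$ and $T=8\log y_0$, and let $\mathcal K=L^2((0,y_0),|\nu|)$.

The functions $u_i=g_i/\|g_i\|$ are orthonormal. The orthogonal complement of $u_2,\dots,u_d$ is separable and infinite dimensional. We may therefore identify it isometrically with $\R\oplus\mathcal K\oplus\mathcal K$ in such a way that
\[
u_1=(c_N,T^{-\beta},T^{-\beta}),\qquad c_N=\big(1-2T^{-2\beta}|\nu|((0,y_0))\big)^{1/2}\to1 .
\]
Let $L$ act as $\kappa$ on $u_2,\dots,u_d$ and on $e_0=(1,0,0)$. On the $j$th copy of $\mathcal K$, for $j=1,2$, let it act as multiplication by $\ell_j(y)=jT-4\log y$. Since $\ell_j\ge T/2\ge\kappa$, the operator $L$ is self-adjoint with $L\ge\kappa I$, and \eqref{eq:nyquist} holds.

We have $\int\ell_j^2\,d|\nu|\le CT^2$ and, by H\"older's inequality, $\int\ell_j^{2\beta}d|\nu|\le CT^{2\beta}$. Thus $\|L^\beta A^*\|\le C$, and the spectral theorem gives $\rho(u)\le Cu^{\beta-1}$. The semigroup is therefore admissible if $R$ is at least this constant, which does not depend on $N$.

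Let $P$ project onto the span of $e_0,u_2,\dots,u_d$. Then $APA^*$ is diagonal with entries $c_N^2\|g_1\|^2,\|g_2\|^2,\dots,\|g_d\|^2$, and $\|Ae_0\|=c_N\|g_1\|$. Define
\[
x=T^{-1}(0,-\varsigma,\varsigma),\qquad\varsigma(y)=\operatorname{sign}(\sin y).
\]
Then $\|Lx\|\le C$. The vectors $\cS(k)x$ and $Lx$ are orthogonal to $u_2,\dots,u_d$, and
\begin{align*}
\langle Lx,u_1\rangle&=T^{-1-\beta}\int_0^{y_0}(\ell_2-\ell_1)\,d\nu=T^{-\beta}\nu((0,y_0))\ge\tfrac12T^{-\beta},\\
\langle\cS(k)x,u_1\rangle&=T^{-1-\beta}(e^{-2kT}-e^{-kT})\int_0^{y_0}y^{4k}d\nu .
\end{align*}
The case $k=0$ shows that $Ax=0$. For $1\le k\le y_0/8$, the function $y^{4k}e^{-y/2}$ decreases on $[y_0,\infty)$. Using \eqref{eq:stieltjes} and $y_0^4=e^{T/2}$, we get
\[
|\langle\cS(k)x,u_1\rangle|\le e^{-kT}\int_{y_0}^\infty y^{4k}e^{-y}dy\le2e^{-kT}y_0^{4k}e^{-y_0}=2e^{-kT/2}/N .
\]
For $k>y_0/8$ we use the direct bound $e^{-kT}y_0^{4k}=e^{-kT/2}$. The sum of the squares over all $k\ge1$ is at most $CN^{-2}+Ce^{-Ty_0/8}$, so \eqref{eq:invisible} holds once $T\ge16$.

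The operators $\bS_\pm$ of Lemma~\ref{lem:twopoint} have trace at most $C\varepsilon^2$. They satisfy \eqref{eq:volclass} for a small $\varepsilon$ that does not depend on $N$. The lemma gives $\mathcal R_N(\mathcal P_\beta)\ge cT^{-\beta}$, where $T=8\log\log N$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:heat}}
\begin{proof}
\emph{Upper bound.} Take two pairs $(L,\bS)$ and $(L',\bS')$ from the class, with signatures $f,f'$ and mean variances $V,V'$. For $T\ge1$, let $\mu_1<\dots<\mu_J$ be the distinct numbers in $(0,T]$ that are eigenvalues of $L$ or of $L'$. Comparison with $I-\partial_h^2$ through the min-max principle shows that both operators have discrete spectrum and that $J\le C\sqrt T$. We claim that
\begin{equation}\label{eq:stability}
\|V-V'\|\le CT^{-1/4-\gamma}+e^{C_1T^{3/2}}\max_{1\le k\le J}\|f(k)-f'(k)\|,
\end{equation}
where $C_1$ depends only on the class and an empty maximum is zero.

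Let $z_0=1$ and $z_j=e^{-\mu_j}$, and let $U$ be the polynomial of degree at most $J$ that interpolates $-\log z$ at $z_0,\dots,z_J$. As $U(1)=0$, we can write $U(z)=\sum_{k=1}^J\tau_k(1-z^k)$. All nodes lie in $[e^{-T},1]$, so a divided difference of $-\log$ of order $j\ge1$ is at most $e^{jT}$ in modulus. The absolute values of the coefficients of $\prod_{i<j}(z-z_i)$ sum to at most $2^j$. Newton's formula therefore gives
\begin{equation}\label{eq:coeff}
\sum_{k=1}^Jk|\tau_k|\le J^2(2e^T)^J\le e^{C_1T^{3/2}} .
\end{equation}
Interpolating under the integral in $-\log z=\int_0^\infty\big((z+s)^{-1}-(1+s)^{-1}\big)ds$ gives
\[
-\log z-U(z)=\int_0^\infty\prod_{j=0}^J\frac{z_j-z}{z_j+s}\,\frac{ds}{z+s}.
\]
For $0<z<e^{-T}$, every factor of the product lies in $(0,1)$. Keeping only the factor $j=0$ shows that the right-hand side lies between $0$ and $-\log z$. Consequently, the function $\chi(\lambda)=1-U(e^{-\lambda})/\lambda$ vanishes at all eigenvalues in $(0,T]$ and takes values in $[0,1]$ for $\lambda>T$.

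In an eigenbasis of $L$, with eigenvalues $\lambda_i$, the operator $F=LQ$ has entries $\lambda_i\bS_{ij}/(\lambda_i+\lambda_j)$. It is thus Hilbert--Schmidt, $F+F^*=\bS$, and
\[
\|\Pi_TF\|\le\|\Pi_T\bS\|\le T^{-\gamma}\,\E\big[\|L^\gamma\sigma_0\|\|\sigma_0\|\big]\le CT^{-\gamma}.
\]
The matrix $kf(k)$ is the sum of $A(I-\cS(k))L^{-1}FA^*$ and its transpose. Hence
\[
V-\sum_{k=1}^Jk\tau_kf(k)=A\chi(L)FA^*+\big(A\chi(L)FA^*\big)^\top .
\]
Since $\chi(L)=\Pi_T\chi(L)\Pi_T$ is a contraction, \eqref{eq:tail} bounds the norm of the right-hand side by $CT^{-1/4-\gamma}$. The same holds for the second pair, with the same $\tau_k$. Subtracting and using \eqref{eq:coeff} proves \eqref{eq:stability}.

Now let the first pair be the true one and the second the one selected by $\widetilde V_N$. Put $\zeta_N=\max_{k\le m}\|\widehat f_{k,N-m}-f(k)\|$. By construction, $\max_{k\le m}\|f(k)-f'(k)\|\le2\zeta_N+1/N$. The integral of $\rho$ is uniformly bounded by \eqref{eq:rho} and the proof of Corollary~\ref{cor:diffusion}. Lemma~\ref{lem:martingale} with $p=2$, \eqref{eq:slow} and \eqref{eq:volclass} then give $\E\zeta_N\le CmN^{-1/2}$. Choose $T$ such that $C_1T^{3/2}=\frac14\log N$. For large $N$ we have $J\le m$, and \eqref{eq:stability} yields
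\[
\E\|\widetilde V_N-V\|\le C(\log N)^{-(1+4\gamma)/6}+CN^{-1/4}\log N .
\]

\emph{Lower bound.} After the rescaling of time, the known generator corresponds to $L=\theta(I-\partial_h^2)$, where $\theta>0$ is the original time step. For integers $l\ge1$, put
\[
j_l=1+ld,\qquad\phi_l(h)=j_l\sin(j_lh),\qquad\lambda_l=\theta(1+j_l^2),\qquad z_l=e^{-\lambda_l}.
\]
The $\phi_l$ are orthogonal eigenfunctions of $L$ with eigenvalues $\lambda_l$. Because $h_i=2\pi i/d$, they all have the same local averages:
\[
(A\phi_l)_i=\frac d{2\pi}(\cos h_{i-1}-\cos h_i)=:\xi_i .
\]
The vector $\xi$ is nonzero since $d\ge2$.

Let $r=\lceil(\theta^{-1}\log N)^{1/3}\rceil$ and $\mathcal I=\{r+1,\dots,2r\}$. For $3r<q\le5r$ and $l\in\mathcal I$, define
\[
c_{ql}=\frac{z_q}{z_l}\prod_{i\in\mathcal I\setminus\{l\}}\frac{z_q-z_i}{z_l-z_i}.
\]
Lagrange interpolation of $z^{k-1}$ at the nodes $z_l$, $l\in\mathcal I$, gives $\sum_lc_{ql}z_l^k=z_q^k$ for $1\le k\le r$. For large $r$, we have $z_{l+1}/z_l\le1/2$ for all $l>r$. Then $|z_l-z_i|\ge z_i/2$ and $|z_q-z_i|\le z_i$ in the product, so
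\[
|c_{ql}|\le2^rz_{3r}/z_{2r}\le e^{-cr^2}.
\]
Hence the functions
\[
\psi_q=\frac{\phi_q-\sum_{l\in\mathcal I}c_{ql}\phi_l}{1-\sum_{l\in\mathcal I}c_{ql}}
\]
are well defined and satisfy
\[
A\psi_q=\xi,\qquad A\cS(k)\psi_q=0\ \ (1\le k\le r),\qquad\|L^{1+\gamma}(\psi_q-\phi_q)\|\le Ce^{-cr^2}.
\]
Set
\[
x=r^{-7/2-2\gamma}\sum_{q=3r+1}^{4r}(\psi_{q+r}-\psi_q).
\]
Then $A\cS(k)x=0$ for $0\le k\le r$. Since $\|L^{1+\gamma}\phi_q\|\le Cr^{3+2\gamma}$, orthogonality gives $\|L^{1+\gamma}x\|\le C$. Since $\lambda_{q+r}-\lambda_q\ge\theta r^2$, for large $r$ we have
\[
\|ALx\|\ge r^{-7/2-2\gamma}\big(\theta r^3\|\xi\|-Cre^{-cr^2}\big)\ge cr^{-1/2-2\gamma}.
\]
All eigenvalues that occur in $x$ exceed $\theta r^2$. Therefore
\[
\sum_{k>r}\|A\cS(k)x\|^2\le C\sum_{k>r}e^{-2\theta r^2k}\le Ce^{-2\theta r^3}\le CN^{-2},
\]
and \eqref{eq:invisible} holds.

The trigonometric polynomials are dense in $H$, so $A$ maps those up to some fixed degree onto $\R^d$. Let $P$ be the projection onto them, so that $APA^*$ is positive definite, and let $e_0$ be the normalized constant function. The volatilities of Lemma~\ref{lem:twopoint} then satisfy
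\[
\|L^\gamma\bS_\pm^{1/2}\|^2=\varepsilon^2\big(\|L^\gamma P\|^2+\|L^\gamma(e_0\pm v)\|^2\big)\le C\varepsilon^2,
\]
and likewise $\operatorname{tr}\bS_\pm\le C\varepsilon^2$. Both models belong to $\mathcal P^{\mathrm{dif}}_\gamma$ for a small $\varepsilon$ that does not depend on $N$. The lemma gives
\[
\mathcal R_N(\mathcal P^{\mathrm{dif}}_\gamma)\ge cr^{-1/2-2\gamma}\ge c(\log N)^{-(1+4\gamma)/6}.\qedhere
\]
\end{proof}

\end{document}
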